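# The Boundary Support Vectors of Support Vector Clustering Converge to a Determinantal Point Process

Claude

*Autonomous unpublished manuscript*

**Abstract.** The clustering method of Pham, Le and Dang trains a one-class support vector machine and then labels the whole dataset from the samples on or near the decision boundary. We ask which samples these are. For i.i.d. data, a fixed trade-off parameter and a regular limiting contour, we prove that the samples lying exactly on the boundary converge to a determinantal point process on that contour. The density of a configuration is proportional to its Gram determinant under the kernel used for training. Thus, while the model size grows linearly, the number of boundary support vectors converges in law to a finite sum of independent Bernoulli variables. Their coefficients become independent and uniform, and the other samples near the boundary form an independent Poisson process. The result holds for every bounded $C^1$ feature map, including that of the Gaussian kernel, and for two-class machines without offset. It gives the exact limiting probability that clustering assignment misses a cluster.

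## 1 Introduction

Support vector clustering [2] encloses the data in a level set of a kernel expansion and takes the connected components as clusters. Pham, Le and Dang [1] learn the decision function $f$ with a large margin one-class support vector machine. They then start fixed point trajectories only from the extended boundary
$$B_\epsilon=\{x_i:|f(x_i)|\le\epsilon\},$$
and every other sample inherits the label of its nearest neighbour in $B_\epsilon$. Both the cost and the correctness of this step depend on a small random set. What is the law of this set, and in particular of its core $B_0$?

Earlier work on support vectors concerns other quantities. Steinwart [3] proved that their total number grows linearly in noisy classification. Counts for hard margin machines appear in [4, 5]. Central limit theorems are known for linear machines [6] and for kernel machines with smooth losses [7]. These describe the solution at scale $N^{-1/2}$, whereas membership of $B_0$ is decided at scale $N^{-1}$. An analogy between bounded dual coefficients and fermionic occupation numbers is developed in [8].

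The closest results we know concern linear programs. Determinants appear in the finite-sample density of regression quantiles [9]. Knight [10] obtained a squared-determinant limit law for the observations interpolated by linear quantile regression. Gautier, Bardenet and Valko [11], building on work of Dyer and Frieze, use optimal bases of linear programs to sample projection determinantal processes. In these settings the dimension is finite and fixes the number of selected points. Here that number is random, the feature space can be infinite-dimensional, and there is no continuous response variable to integrate out. We know of no earlier limit law for the boundary support vectors of a soft margin kernel machine.

Our proof adds one sample at a time. As in the leave-one-out analysis of Vapnik and Chapelle [12], the effect of a new sample is governed by its distance from the span of the current boundary vectors. The key new step shows that the shift caused by this sample can be absorbed by a statistically undetectable deformation of the data. This leads to a Georgii–Nguyen–Zessin equation [13] with the conditional intensity of a determinantal process [14].

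We obtain three results.

- We find the joint limit law of $B_0$, its coefficients and the surrounding samples (Theorem 7).
- We show that the hypersphere of [2], although it has the same solution path as the hyperplane of [1], has a different boundary law. This statement is averaged over the hypersphere's parameter (Theorem 8).
- We compute the probability that clustering assignment misses a cluster. It vanishes if and only if $N\epsilon\to\infty$ (Corollary 9).

Section 2 sets up the model and Section 3 states the limit theorems. Section 4 applies them to clustering assignment, and Section 5 gives an explicit example. The proofs are in the appendix.

## 2 Large margin one-class support vector machine

Let $\mathcal X$ be an open subset of $\mathbb R^d$, or a disjoint union of finitely many such sets. Let $\phi$ be a $C^1$ map from $\mathcal X$ to a separable Hilbert space, scaled so that $\|\phi\|\le1$, and let $K(x,x')=\langle\phi(x),\phi(x')\rangle$. The main example is $K(x,x')=e^{-\gamma\|x-x'\|^2}$ on $\mathbb R^d$.

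The samples $x_1,x_2,\dots$ are i.i.d. with density $p$ and support $S$. Fix $C>0$. For a finite measure $P$, let $w(P)$ minimize
$$\tfrac12\|w\|^2+C\int\max\{0,1-\langle w,\phi(x)\rangle\}\,P(dx).\tag{1}$$
The model of [1] is $w_N=w(\frac1N\sum_{i\le N}\delta_{x_i})$, and its population version is $w_*=w(p)$. The decision functions are $f_N=\langle w_N,\phi\rangle-1$ and $f_*=\langle w_*,\phi\rangle-1$.

The objective is 1-strongly convex, so the distance from any $v$ to the minimizer is at most the norm of a subgradient at $v$:
$$\|w(P)-v\|\le\Big\|v-C\int_{\langle v,\phi\rangle<1}\phi\,dP\Big\|.\tag{2}$$

**Assumption A.** The set $Q=S\cap\{|f_*|\le\epsilon_0\}$ is compact for some $\epsilon_0>0$. The gradient $\nabla f_*$ does not vanish on the contour $\Gamma=S\cap\{f_*=0\}$, and $p$ is Lipschitz near $\Gamma$.

For the Gaussian kernel, compactness is automatic because $f_*\to-1$ at infinity. The gradient condition is generic.

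**Proposition 1.** *For the Gaussian kernel and fixed $C$, the densities for which $\nabla f_*\ne0$ on $\{f_*=0\}$ form an open dense subset of all densities in the $L^1$ distance.*

From now on Assumption A is in force. Then $\Gamma$ is a null set, so
$$w_*=C\,\mathbb E\big[\mathbb I_{f_*(x)<0}\,\phi(x)\big].\tag{3}$$

Put $a=C/N$ and $s_i=f_N(x_i)/a$. The optimality conditions say that $w_N=a\sum_iu_i\phi(x_i)$, where $u_i=0$ if $s_i>0$, $u_i=1$ if $s_i<0$, and $u_i\in[0,1]$ if $s_i=0$. If $u$ is not unique, we take the choice of least Euclidean norm. In this notation,
$$B_\epsilon=\{x_i:|s_i|\le N\epsilon/C\}.$$

## 3 The law of the boundary support vectors

### 3.1 The limit process

Let $\sigma$ be surface measure, or counting measure if $d=1$. Define a finite measure on $\Gamma$ by
$$\mu(dy)=\frac{C\,p(y)}{\|\nabla f_*(y)\|}\,\sigma(dy).$$
Let $T$ be the integral operator with kernel $K$ on $L^2(\mu)$. Its eigenvalues $\lambda_j\ge0$ have sum at most $\mu(\Gamma)$.

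Write $G(y)=[K(y_i,y_j)]_{i,j\le k}$ for the Gram matrix of $y_1,\dots,y_k$. Define a random finite configuration $\mathcal Y$ by
$$\mathbb E F(\mathcal Y)=\frac1{\det(I+T)}\sum_{k\ge0}\frac1{k!}\int_{\Gamma^k}F(\{y_1,\dots,y_k\})\det G(y)\,\mu^{\otimes k}(dy).\tag{4}$$
By Fredholm's expansion of $\det(I+T)$, this is a probability law. It is the determinantal process with correlation operator $T(I+T)^{-1}$ [15]. We identify configurations with sums of Dirac masses.

### 3.2 Perturbed problems

A *system* consists of a shift $b$ and finitely many items $(\psi_i,\beta_i)$, with features $\|\psi_i\|\le1$ and real thresholds $\beta_i$. Its solution $W(b)$ minimizes
$$\tfrac12\|w\|^2-a\langle b,w\rangle+a\sum_i\max\{0,\beta_i-\langle w,\psi_i\rangle\}.$$
Strong convexity gives $\|W(b)-W(b')\|\le a\|b-b'\|$.

We encode the coefficient and the slack of an item by a single *mark* $r\in\mathbb R$, through
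$$u(r)=\min\{1,\max\{0,r\}\},\qquad s(r)=u(r)-r.$$
A vector $w$ is the solution if and only if there are marks such that
$$w=a\Big(b+\sum_iu(r_i)\psi_i\Big),\qquad\langle w,\psi_i\rangle=\beta_i+a\,s(r_i)\ \text{ for all }i.\tag{5}$$
Ties are broken as above. By (5), deleting item $i$ and adding $u(r_i)\psi_i$ to the shift changes neither the solution nor the other marks. We call this the *deletion rule*.

An item is *free* if $r_i\in[0,1]$, that is, if its slack is zero. For $0<\delta<1$, a system is *$\delta$-regular* if:

- it has at most $1/\delta$ free items;
- all eigenvalues of the Gram matrix of the free features are at least $\delta$;
- every mark is at distance at least $\delta$ from $\{0,1\}$.

Let $\mathcal S_n^b$ be the system with shift $b$ and items $(\phi(x_i),1)$ for $i\le n$. The weight is always $a=C/N$. Put $\Xi_n^b=\sum_{i\le n}\delta_{(x_i,r_i)}$, and let $m=\mu\otimes\mathrm{Leb}$ on $\Gamma\times\mathbb R$.

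### 3.3 Convergence analysis

Lemmas 2 and 3 are deterministic. Lemmas 4 and 5 control the samples near the boundary, and Lemma 6 shows that a shift does not affect their limit law.

**Lemma 2.** *For a system with solution map $W$ and a vector $\|\psi\|\le1$, put*
$$\Phi_\psi(r)=a^{-1}\langle W(u(r)\psi)-W(0),\psi\rangle-s(r).$$

1. *If the item $(\psi,\langle W(0),\psi\rangle+a\tau)$ is added at shift $0$, its mark satisfies $\Phi_\psi(r)=\tau$.*
2. *$\Phi_\psi$ is continuous with finitely many affine pieces. Outside $[0,1]$ its slope is $1$. Inside, except at finitely many points, its slope is the squared distance from $\psi$ to the span of the features that are free at shift $r\psi$.*
3. *$|r|-1\le|\Phi_\psi(r)|\le|r|$, and $|\Phi_\psi(r)-\Phi_{\psi'}(r)|\le2\|\psi-\psi'\|$.*

**Lemma 3.** *Let a $\delta$-regular system have marks $r_i$, and write $u_i=u(r_i)$ and $s_i=s(r_i)$. Let $\eta<\delta^3/12$. Suppose that a second system $(\psi_i',\beta_i',b')$ and a vector $v$ satisfy, for all $i$,*
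$$\|\psi_i'-\psi_i\|\le\eta,\qquad\Big\|\frac va-b'-\sum_ju_j\psi_j'\Big\|\le\eta,\qquad\Big|\frac{\langle v,\psi_i'\rangle-\beta_i'}a-s_i\Big|\le\eta(1+|s_i|).$$
*Then the marks of the second system are unique, and $|r_i'-r_i|\le6\eta\delta^{-2}(1+|r_i|)$. In particular, $|r_i|>2L+1$ implies $|r_i'|>L$.*

**Lemma 4.** *Fix $k\ge0$ and $L>0$. Let $w^-$ solve $\mathcal S_{N-k}^0$, and put $\tau(x)=(1-\langle w^-,\phi(x)\rangle)/a$. Let $m_N$ be the image of $Np(x)\,dx$ under $x\mapsto(x,\tau(x))$.*

*Almost surely $w^-\to w_*$, and the restriction of $m_N$ to $\{|\tau|\le L\}$ is eventually carried by $Q\times[-L,L]$ and converges weakly to the restriction of $m$. Every moment of its total mass is bounded in $N$.*

**Lemma 5.** *Let $n=N$ or $n=N-1$. For each $L$, every moment of the number $R_L$ of marks of $\mathcal S_n^0$ in $[-L,L]$ is bounded in $N$. Moreover,*
$$\lim_{\delta\to0}\limsup_{N\to\infty}\mathbb P(\mathcal S_n^0\text{ is not }\delta\text{-regular})=0.$$

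**Lemma 6.** *Let $h\ge0$ be Lipschitz with compact support in $\mathcal X\times\mathbb R$. For every fixed $b$,*
$$\mathbb E e^{-\Xi_{N-1}^b(h)}-\mathbb E e^{-\Xi_N^0(h)}\to0.$$

**Theorem 7.** *Under Assumption A, for every $L>0$ the finite point processes*
$$\sum_{i:\,s_i=0}\delta_{(x_i,u_i)}\qquad\text{and}\qquad\sum_{i:\,0<|s_i|\le L}\delta_{(x_i,s_i)}$$
*converge jointly in distribution to independent limits. The first limit is $\mathcal Y$ with independent marks uniform on $[0,1]$. The second is a Poisson process on $\Gamma\times[-L,L]$ with intensity $\mu(dy)\,ds$. All moments of the two total counts converge.*

By (4), $\mathbb Ez^{|\mathcal Y|}=\prod_j(1+z\lambda_j)/(1+\lambda_j)$. Hence
$$|B_0|\ \xrightarrow{d}\ \sum_j\mathrm{Bernoulli}\Big(\frac{\lambda_j}{1+\lambda_j}\Big)$$
with independent summands. In particular,
$$\mathbb E|B_0|\to\operatorname{tr}T(I+T)^{-1},\qquad\mathbb P(B_0=\emptyset)\to\frac1{\det(I+T)}.$$
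The mean is the effective dimension of the kernel on the contour. The linear growth of the exact model is therefore due entirely to outliers.

The theorem also covers two-class machines with no offset, or with the offset included as a penalized feature. Take $\mathcal X\times\{\pm1\}$ as the sample space and multiply each feature by its label. The labels cancel in the Gram determinants, so the margin support vectors of both classes converge to one determinantal process on the two margin surfaces.

### 3.4 Comparison with the hypersphere

For the Gaussian kernel, the hypersphere of [2] minimizes $\|\sum_iu_i\phi(x_i)\|^2$ over $u\in[0,1]^N$ subject to $\sum_iu_i=\nu N$. Its boundary support vectors are $B^\nu=\{x_i:0<u_i<1\}$. This problem and (1) parametrize the same solution path [16], but the correspondence between $\nu$ and $C$ depends on the data.

Write $\theta=1/C$. Let $\mathcal Y_\theta$ be the process (4) for this value of $C$, and let $\nu_*(\theta)=\mathbb P(f_*(x)<0)$. For a configuration of distinct points, put $q=\mathbf1^{\mathsf T}G^{-1}\mathbf1$, with $q(\emptyset)=0$.

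**Theorem 8.** *Let the kernel be Gaussian, and let Assumption A hold for every $\theta\in[\theta_1,\theta_2]$. Then $\nu_*'(\theta)=\mathbb Eq(\mathcal Y_\theta)$ on this interval. For every bounded continuous function $F$ of finite configurations,*
$$\int_{\nu_*(\theta_1)}^{\nu_*(\theta_2)}\mathbb EF(B^\nu)\,d\nu\ \longrightarrow\ \int_{\theta_1}^{\theta_2}\mathbb E\big[F(\mathcal Y_\theta)\,q(\mathcal Y_\theta)\big]\,d\theta.$$

Thus, weakly in $\nu$, the hypersphere replaces the weight $\det G$ in (4) by $q\det G$. The first weight is the squared volume of the parallelotope spanned by the $k$ features. The second is the square of $(k-1)!$ times the volume of the simplex with these features as vertices.

## 4 Clustering assignment

Let the kernel be Gaussian, and suppose that $\nabla f_*\ne0$ on all of $\{f_*=0\}$. The population clusters are the components $\Omega_1,\dots,\Omega_M$ of $\{f_*\ge0\}$, and we assume $M\ge1$. Choose disjoint open neighbourhoods $U_j\supset\Omega_j$. If $\epsilon_N\to0$, these cover $\{f_N\ge-\epsilon_N\}$ with probability tending to one.

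Say that cluster $j$ is *missed* if $B_{\epsilon_N}\cap U_j=\emptyset$. Algorithm 3 of [1] then gives every sample in $U_j$ a label taken from another cluster, or has no labels at all.

For $J\subset\{1,\dots,M\}$, put $\Gamma_J=\Gamma\cap\bigcup_{j\in J}\Omega_j$. Let $T_{J^c}$ be the operator with kernel $K$ on $L^2(\Gamma\setminus\Gamma_J,\mu)$.

**Corollary 9.** *If $N\epsilon_N/C\to t\in[0,\infty)$, then $\mathbb E|B_{\epsilon_N}|\to\operatorname{tr}T(I+T)^{-1}+2t\mu(\Gamma)$, and*
$$\mathbb P(\text{all clusters in }J\text{ are missed})\to e^{-2t\mu(\Gamma_J)}\,\frac{\det(I+T_{J^c})}{\det(I+T)}.$$
*This limit lies between $e^{-(2t+1)\mu(\Gamma_J)}$ and $e^{-2t\mu(\Gamma_J)}$.*

*Suppose that $\epsilon_N\to0$ and that $\mu(\Gamma_{\{j\}})>0$ for every $j$. Then the probability that some cluster is missed tends to zero if and only if $N\epsilon_N\to\infty$.*

The boundary support vectors alone miss each cluster with positive limiting probability. On the other hand, any prescribed positive probability of a miss can be reached with an expected number of trajectories that is bounded in $N$.

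For $t>0$, the same limiting probabilities hold for any approximate solution within $o_{\mathbb P}(1/N)$ of $w_N$, since it changes all the $s_i$ by $o_{\mathbb P}(1)$.

## 5 An example

Let $p$ be the standard normal density on $\mathbb R^2$, and use the Gaussian kernel. Put
$$g_\rho(x)=\int_{\|z\|>\rho}K(x,z)p(z)\,dz.$$
The function $g_0$ is a centred Gaussian wider than $K$. For $\rho\le1$, the gradient of the radial function $g_0-g_\rho$ is $O(\rho^2\|x\|e^{-\gamma(\|x\|-1)_+^2})$, which is $O(\rho^2\|\nabla g_0\|)$ uniformly in $x$. So for small $\rho$ the radial derivative of $g_\rho$ is negative away from the origin.

Choose $C$ so that $Cg_\rho=1$ on the circle of radius $\rho$. By (2), $f_*=Cg_\rho-1$. Assumption A holds, $\Gamma$ is this circle, and $\mu$ is uniform on it. The eigenvalues in the law of $|B_0|$ are
$$\lambda_j=\mu(\Gamma)\,e^{-2\gamma\rho^2}I_{|j|}(2\gamma\rho^2),\qquad j\in\mathbb Z,$$
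where $I_j$ is the modified Bessel function.

## 6 Conclusion

In the large sample limit, training a soft margin kernel machine draws a determinantal sample from its own decision boundary. This determines the number of trajectories started by the method of [1] and the probability that they miss a cluster.

The results concern a fixed kernel and a fixed $C$, and they give no rate of convergence. They do not cover the output of a solver with a fixed budget. For the hypersphere we have proved only a statement averaged over $\nu$, and we have not treated two-class machines with an unpenalized offset.

## Appendix A. Proofs

We use two standard facts about point processes in the vague topology [17, Chapter 4]. A sequence is tight if its counts on compact sets are tight. It converges in distribution to $\Xi$ if and only if its Laplace functionals converge to those of $\Xi$ for all continuous, compactly supported $h\ge0$. Lipschitz $h$ suffice, by approximation from above and below.

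**Proof of Proposition 1**

Call $w$ regular if $1$ is a regular value of $\langle w,\phi\rangle$. These functions vanish at infinity and their $C^1$ norms are $O(\|w\|)$, so the regular vectors form an open set. The functions are also analytic, so their nonzero level sets are null and (3) holds for every density. By (2), $\|w(p')-w(p)\|\le C\|p'-p\|_1$. This proves openness.

For density, let $g=\langle w_*,\phi\rangle$. By Sard's theorem, $g$ has regular values $c>1$ arbitrarily close to $1$. Put
$$p'=c^{-1}p\,\mathbb I_{g\notin[1,c]}+\kappa p_0,$$
where $p_0$ is a centred isotropic normal density and $\kappa$ restores total mass one. Then $\|p'-p\|_1\le2\kappa$, which tends to zero as $c\downarrow1$.

Apply (2) to $p'$ with the regular vector $v=w_*/c$. Since $K\ge0$,
$$\|w(p')-v\|\le C\kappa\Big(\iint K(x,x')p_0(x)p_0(x')\,dx\,dx'\Big)^{1/2}.$$
The right side tends to zero as the variance of $p_0$ grows, so $w(p')$ is eventually regular. ∎

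**Proof of Lemma 2**

By the deletion rule, the enlarged system has solution $W(u(r)\psi)$. The second equation of (5) for the new item is then part 1.

For part 2, prescribe the sign ($+$, $0$ or $-$) of each slack. With shift $t\psi$, the conditions (5) define a convex set of triples $(t,w,(u_i))$. So the $t\in[0,1]$ with this sign pattern form an interval, and there are finitely many patterns.

For $t,t'$ in one interval, let $D=(W(t\psi)-W(t'\psi))/a$. By (5), $D$ is orthogonal to the free features, and $D-(t-t')\psi$ lies in their span. Hence $D=(t-t')\Pi\psi$, where $\Pi$ projects onto the orthogonal complement of that span. The slope is $\|\Pi\psi\|^2$. Outside $[0,1]$, $u$ is constant and $-s$ has slope one. Continuity follows from that of $W$.

The first claim of part 3 follows from $\Phi_\psi(0)=0$ and these slopes. The second follows from the Lipschitz bound on $W$. ∎

**Proof of Lemma 3**

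Put $v_1=a(b'+\sum_ju_j\psi_j')$ and $t_i=(\langle v_1,\psi_i'\rangle-\beta_i')/a$. Then $|t_i-s_i|\le2\eta(1+|s_i|)$.

Let $I$ be the set of free indices of the first system. The Gram matrix $G'$ of $(\psi_i')_{i\in I}$ differs from the original one by at most $2\eta|I|\le\delta/2$ in operator norm. Hence $\|G'^{-1}\|\le2/\delta$, and $c=-G'^{-1}(t_i)_{i\in I}$ satisfies $\|c\|_1\le4\eta/\delta^2$.

Set $w'=v_1+a\sum_{i\in I}c_i\psi_i'$, and let $s_i'$ be its slacks in the second system. For $i\in I$ we have $s_i'=0$ and $u_i+c_i\in(0,1)$. For $i\notin I$ we have $|s_i|\ge\delta$, so
$$|s_i'-s_i|\le6\eta\delta^{-2}(1+|s_i|)\le12\eta\delta^{-3}|s_i|<|s_i|.$$
Thus no sign changes, and $w'$ satisfies (5). The marks are unique because $G'$ is invertible. The stated bounds follow from $|s_i|\le|r_i|$ and $6\eta\delta^{-2}<1/2$. ∎

**Proof of Lemma 4**

By (2),
$$\|w^--w_*\|\le\Big\|w_*-a\sum_{i\le N-k}\mathbb I_{f_*(x_i)<0}\,\phi(x_i)\Big\|.$$
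By (3), the right side has mean $O(N^{-1/2})$. Changing one sample changes it by at most $2a$. By McDiarmid's inequality, $\mathbb P(\|w^--w_*\|>t)$ is exponentially small in $N$ for each $t>0$. In particular, $w^-\to w_*$ almost surely.

Now take any deterministic sequence $w^-\to w_*$, and put $f=\langle w^-,\phi\rangle-1$. If $x\in S$ and $|\tau(x)|\le L$, then $|f_*(x)|\le aL+\|w^--w_*\|$. Such points eventually lie in $Q$ and, by compactness, in any given neighbourhood of $\Gamma$.

Using a partition of unity, it suffices to consider a continuous test function $h(x,\tau)$ supported, in $x$, inside a small box around a point of $\Gamma$. We may assume that on this box $p$ is continuous and one partial derivative, say $\partial_1f_*$, is bounded away from zero. On the box, $f\to f_*$ in $C^1$.

Replace the first coordinate by $\tau$, and write $\bar x$ for the others. Since $Na=C$,
$$\int_{|\tau|\le L}h\,dm_N=\int\!\!\int_{-L}^Lh(x,\tau)\,\frac{Cp(x)}{|\partial_1f(x)|}\,d\tau\,d\bar x.$$
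Here $x$ is the point of the box over $\bar x$ with $f(x)=-a\tau$, and the integrand is zero if there is none. On $\{f_*=0\}$ we have $d\bar x/|\partial_1f_*|=d\sigma/\|\nabla f_*\|$. Dominated convergence gives the limit $\int_{|\tau|\le L}h\,dm$.

This holds for every sequence $w^-\to w_*$. Hence there is $t>0$ such that the mass is at most $2L\mu(\Gamma)+1$ whenever $N$ is large and $\|w^--w_*\|\le t$. On the exponentially unlikely complementary event, the mass is at most $N$. This bounds every moment. ∎

**Proof of Lemma 5**

Leave out the last $k$ samples of $\mathcal S_n^0$, and let $w^-$, $\tau$ and $m_N$ refer to the remaining system. By the deletion rule, the full solution is $w^-+av$ with $\|v\|\le k$. Each omitted sample satisfies
$$\tau_i:=\tau(x_i)=\langle v,\phi(x_i)\rangle-s_i.$$
So $|r_i|\le L$ implies $|\tau_i|\le k+L$. The omitted samples are independent of $w^-$. By exchangeability, the $k$th factorial moment of $R_L$ is at most $\mathbb E[m_N(|\tau|\le k+L)^k]$, which is bounded by Lemma 4. This proves the first claim and controls the number of free items.

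*Small eigenvalues.* If all $k$ omitted samples are free, then $\tau_i=\langle v,\phi(x_i)\rangle$. By Cauchy–Schwarz, $\tau\tau^{\mathsf T}\preceq k^2G$, where $G$ is their Gram matrix. Consider the closed set
$$E_\delta=\{(x_i,\tau_i)_{i\le k}:\ \tau\tau^{\mathsf T}\preceq k^2G(x),\ \lambda_{\min}(G(x))\le\delta\},$$
on which $|\tau_i|\le k$. Lemma 4, the portmanteau theorem and uniform integrability give
$$\limsup_N\mathbb P(\text{exactly }k\text{ items are free, and }\lambda_{\min}\le\delta)\le\limsup_N\mathbb E\,m_N^{\otimes k}(E_\delta)\le m^{\otimes k}(E_\delta).$$
As $\delta\downarrow0$, the right side decreases to $m^{\otimes k}(E_0)$. This is zero, because a singular $G$ confines $\tau$ to a proper subspace. Since the number of free items is tight, the eigenvalue condition follows.

*Marks near $j\in\{0,1\}$.* Take $k=1$. By Lemma 2, $|r_n-j|<\delta$ implies $|\tau_n-\Phi_{\phi(x_n)}(j)|<\delta$. So the expected number of such marks is at most $\mathbb E\int\chi\,dm_N$, where
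$$\chi(x,\tau)=\max\{0,\,2-|\tau-\Phi_{\phi(x)}(j)|/\delta\}.$$
The function $\chi$ depends on the remaining data. By Lemma 2, it belongs to a fixed bounded equicontinuous family and vanishes for $|\tau|>3$. Weak convergence on a compact space is uniform over such a family. Since $\int\chi\,dm=4\delta\mu(\Gamma)$, the limit superior of the expected number is at most $4\delta\mu(\Gamma)$. ∎

**Proof of Lemma 6**

We first compare $\Xi_{N-1}^b$ with $\Xi_{N-1}^0$. Fix $\delta$ and $0<\eta<\delta^3/12$. Choose a smooth vector field $V$, compactly supported in the neighbourhood where $p$ is Lipschitz, such that
$$|\nabla f_*\cdot V+\langle b,\phi\rangle|<\eta/2\ \text{ on }\Gamma,\qquad C\,\mathbb E\|D\phi(x)V(x)\|<\eta.$$
To construct it, approximate $-\langle b,\phi\rangle\nabla f_*/\|\nabla f_*\|^2$ uniformly near $\Gamma$ by a smooth field. Then multiply by a cutoff that equals one on the compact null set $\Gamma$ and has sufficiently thin support. Put $x_i'=x_i+aV(x_i)$.

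*The deformation is undetectable.* For large $N$, the map $x\mapsto x+aV(x)$ is a diffeomorphism equal to the identity off the support of $V$. Pulling back by it, the squared Hellinger distance between the laws of $x_i$ and $x_i'$ is $\int(\sqrt{p_a}-\sqrt p)^2$, where
$$p_a(x)=p(x+aV(x))\det(I+aDV(x)).$$
We have $a^{-1}(\sqrt{p_a}-\sqrt p)^2\le a^{-1}|p_a-p|$, which is uniformly bounded and vanishes off the support of $V$.

The left side of this inequality tends to zero wherever $p>0$. It also does so at almost every zero of $p$ in the support of $V$. Indeed, by Rademacher's theorem $p$ is differentiable at almost every such point, and its gradient there is zero because $p\ge0$.

By dominated convergence, the squared Hellinger distance is $o(1/N)$. It is subadditive over products. Hence the laws of $(x_i)_{i<N}$ and $(x_i')_{i<N}$ are at total variation distance $o(1)$.

*The deformation absorbs the shift.* Let $w$ solve $\mathcal S_{N-1}^0$. We apply Lemma 3 with $v=w+ab$, taking as second system the items $(\phi(x_i'),1)$ with shift $b$. Uniformly in $i$,
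$$\phi(x_i')-\phi(x_i)=aD\phi(x_i)V(x_i)+o(a),$$
which gives the first hypothesis. The quantity in the second hypothesis is at most $\sum_i\|\phi(x_i')-\phi(x_i)\|$. This converges almost surely to $C\,\mathbb E\|D\phi\,V\|<\eta$.

For the third hypothesis, put $e=\nabla f_*\cdot V+\langle b,\phi\rangle$. Since $w\to w_*$, uniformly in $i$,
$$\frac{\langle v,\phi(x_i')\rangle-1}a-s_i=e(x_i)+o(1).$$
The function $e$ is bounded and continuous. By compactness, there is $c>0$ with $|e|<\eta/2$ on $S\cap\{|f_*|\le c\}$. All other samples eventually have $|s_i|\ge c/(2a)$, which tends to infinity. So all three hypotheses hold with probability tending to one.

Let $h$ vanish for $|r|>L$. If the hypotheses hold and $\mathcal S_{N-1}^0$ is $\delta$-regular, Lemma 3 gives
$$\Big|\sum_ih(x_i',r_i')-\sum_ih(x_i,r_i)\Big|\le\operatorname{Lip}(h)\,R_{2L+1}\big(O(a)+6\eta\delta^{-2}(2L+2)\big).$$
Let $N\to\infty$, then $\eta\to0$, then $\delta\to0$. Lemma 5 and the total variation bound yield
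$$\mathbb Ee^{-\Xi_{N-1}^b(h)}-\mathbb Ee^{-\Xi_{N-1}^0(h)}\to0.\tag{6}$$

*From $N-1$ to $N$ samples.* Condition on $x_N=x$, where $f_*(x)\ne0$. With probability tending to one, $|r_N|>L$ and $u_N=\mathbb I_{f_*(x)<0}$. The deletion rule then gives $\Xi_N^0(h)=\Xi_{N-1}^{b(x)}(h)$ with $b(x)=\mathbb I_{f_*(x)<0}\,\phi(x)$. Apply (6) to $b(x)$ and integrate over $x$ by dominated convergence. This shows that $\mathbb Ee^{-\Xi_N^0(h)}-\mathbb Ee^{-\Xi_{N-1}^0(h)}\to0$, which together with (6) proves the lemma. ∎

**Proof of Theorem 7**

*Step 1: a subsequential limit.* By Lemma 5, $\Xi_N^0$ is tight. Pass to a subsequence along which it converges in distribution to some $\Xi$. By Lemma 6, $\Xi_{N-1}^b$ converges to $\Xi$ along the same subsequence, for every $b$.

Since $w_N\to w_*$, the samples with $|r_i|\le L$ eventually lie in $Q$ and approach $\Gamma$. So $\Xi$ is carried by $\Gamma\times\mathbb R$. The $\delta$-regular configurations form a vaguely closed set. By Lemma 5, almost surely $\Xi$ has no mark equal to $0$ or $1$, and its free features are linearly independent.

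For $z=(y,r)$ and a configuration $\xi$, define
$$\ell(z;\xi)=\begin{cases}\operatorname{dist}^2\big(\phi(y),\ \operatorname{span}\{\phi(x):(x,r')\in\xi,\ r'\in[0,1]\}\big),&r\in[0,1],\\1,&r\notin[0,1].\end{cases}$$
Let $g,h\ge0$ be Lipschitz with compact support, both vanishing for $|r|>L$. We shall prove
$$\mathbb E\sum_{z\in\Xi}g(z)\,e^{-(\Xi-\delta_z)(h)}=\int g(z)\,\mathbb E\big[\ell(z;\Xi)\,e^{-\Xi(h)}\big]\,m(dz).\tag{7}$$
Let $A_N$ be the left side with $\Xi_N^0$ in place of $\Xi$. By the moment bounds of Lemma 5, $A_N$ converges to the left side of (7).

Condition on $x_1,\dots,x_{N-1}$. Let $W$ be their solution map and $w^-=W(0)$, and take $m_N$ from Lemma 4 with $k=1$. For any $(x,\tau)$, add the item $(\phi(x),\langle w^-,\phi(x)\rangle+a\tau)$ with index $N$. Using the marks of this enlarged system, set
$$H(x,\tau)=g(x,r_N)\exp\Big(-\sum_{i<N}h(x_i,r_i)\Big).$$
For $\tau=\tau(x)$ the new threshold is $1$. So exchangeability gives $A_N=\mathbb E\int H\,dm_N$. By Lemma 2, $H=0$ for $|\tau|>L$.

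*Step 2: replacing $m_N$ by $m$.* Fix $\delta$ and $0<\eta<\delta^3/12$. Partition $\Lambda=Q\times[-L,L]$ into finitely many cells $P$ with $m$-null relative boundaries, on each of which $x$, $\phi(x)$ and $\tau$ vary by at most $\eta/2$. Call $(x,\tau)$ *good* if its enlarged system is $\delta$-regular and has at most $1/\delta$ marks in $[-2L-1,2L+1]$.

Let $(x,\tau)$ be good, with solution $w$, and let $(x',\tau')$ lie in the same cell. Lemma 3 applies with $v=w$. Indeed, only item $N$ changes, and its feature moves by at most $\eta/2$. Its slack $\langle w-w^-,\phi(x)\rangle/a-\tau$ moves by at most $\eta$, because $\|w-w^-\|\le a$. Hence
$$|H(x',\tau')-H(x,\tau)|\le c_\delta\eta,$$
where $c_\delta$ depends only on $\delta$, $L$, $g$ and $h$.

Treating separately the cells with and without a good point, we get
$$\Big|\int_\Lambda H\,d(m_N-m)\Big|\le c_\delta\eta\,(m_N+m)(\Lambda)+\|g\|_\infty\sum_P|m_N(P)-m(P)|+\|g\|_\infty\,m_N(\Lambda\setminus\text{good}).$$
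By Lemma 4, the sum over cells tends to zero in mean, as does $m_N(\{|\tau|\le L\}\setminus\Lambda)$.

Since $|\tau|\le L$ implies $|r_N|\le L+1$, exchangeability gives
$$\mathbb E\,m_N(\Lambda\setminus\text{good})\le\mathbb E\big[R_{L+1};\ \mathcal S_N^0\text{ is not }\delta\text{-regular or }R_{2L+1}>1/\delta\big].$$
By Cauchy–Schwarz and Lemma 5, the limit superior of the right side tends to zero with $\delta$. Letting $N\to\infty$, then $\eta\to0$, then $\delta\to0$, we obtain
$$A_N=\mathbb E\int H\,dm+o(1).$$

*Step 3: changing variables.* Fix $y\in\Gamma$. By Lemma 2, for all but finitely many $\tau$ the equation $\Phi_{\phi(y)}(r)=\tau$ has exactly one root, and this root is $r_N$. By the deletion rule, the other marks are those of $\mathcal S_{N-1}^b$ with $b=u(r)\phi(y)$. Substituting $\tau=\Phi_{\phi(y)}(r)$ and using the slopes in Lemma 2 gives
$$\int H(y,\tau)\,d\tau=\int g(y,r)\,\ell\big(y,r;\Xi_{N-1}^{u(r)\phi(y)}\big)\exp\big(-\Xi_{N-1}^{u(r)\phi(y)}(h)\big)\,dr.$$

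For fixed $(y,r)$ the shift is deterministic, so the shifted process converges in distribution to $\Xi$. Its free points lie in $Q$ with probability tending to one, because $\|W(b)-w^-\|\le a$. Among configurations with this property, $\ell(y,r;\cdot)$ is continuous at each one that has no mark $0$ or $1$ and has independent free features. Also $0\le\ell\le1$. The continuous mapping theorem and dominated convergence now give (7).

*Step 4: solving (7).* For fixed $g$, each side of (7) is the Laplace functional of a finite measure on configurations. These two measures therefore agree. Varying $g$, we obtain for every measurable $\Psi\ge0$
$$\mathbb E\sum_{z\in\Xi}\Psi(z,\Xi-\delta_z)=\int\mathbb E\big[\Psi(z,\Xi)\,\ell(z;\Xi)\big]\,m(dz).\tag{8}$$

Fix $L>1$, and let $\xi$ be the restriction of $\Xi$ to $\Gamma\times[-L,L]$. It is finite, and $\ell(z;\Xi)=\ell(z;\xi)$. Let $J_k$ be its $k$th Janossy measure: $J_k(A)$ is the expected number of orderings of $\xi$ that lie in $A$, on the event $|\xi|=k$.

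Apply (8) to functions supported where $z$ lies in this window and the second argument has exactly $k-1$ points in it. This gives
$$J_k(dz_1\cdots dz_k)=\ell(z_k;\{z_1,\dots,z_{k-1}\})\,m(dz_k)\,J_{k-1}(dz_1\cdots dz_{k-1}).$$
A Gram determinant is the product of the squared distances of each vector from the span of its predecessors. Therefore, with $z_i=(y_i,r_i)$,
$$J_k(dz)=\mathbb P(\xi=\emptyset)\,\det\big[K(y_i,y_j)\big]_{i,j:\ r_i,r_j\in[0,1]}\ m^{\otimes k}(dz).$$

Up to a constant, these are the Janossy measures of the union of two independent processes. One is $\mathcal Y$ with uniform marks in $[0,1]$. The other is Poisson with intensity $m$ on the rest of the window. Total probability one fixes the constant. So the law of $\Xi$ does not depend on the subsequence, and the whole sequence converges.

Finally, $r\mapsto s(r)$ carries Lebesgue measure on $\mathbb R\setminus[0,1]$ to Lebesgue measure. The samples with marks in $[-L,L+1]$ eventually lie in $Q$, and $\Xi$ has no marks at $-L$, $0$, $1$ or $L+1$. So vague convergence gives the stated convergence of finite processes. The moments converge by Lemma 5. ∎

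**Proof of Theorem 8**

*The derivative of $\nu_*$.* Put $v_\theta=\theta w_*$. By (3),
$$v_\theta=\mathbb E\big[\phi\,\mathbb I_{\langle v_\theta,\phi\rangle<\theta}\big],$$
and $\mu=p\,d\sigma/\|\nabla\langle v_\theta,\phi\rangle\|$. By (2) and (3), $w_*$ is 1-Lipschitz in $C$. So an increment $\Delta\theta$ changes $v_\theta$ by $\Delta v=O(|\Delta\theta|)$.

Put $e=\Delta\theta-\langle\Delta v,\phi\rangle$. In each box from the proof of Lemma 4, the contour moves along the first coordinate by $e/\partial_1\langle v_\theta,\phi\rangle+o(|\Delta\theta|)$, uniformly. Integrating $\phi p$ and $p$ over the region swept out gives
$$\Delta v=\int\phi\,e\,d\mu+o(|\Delta\theta|),\qquad\Delta\nu_*=\int e\,d\mu+o(|\Delta\theta|).$$
The first relation yields $(I+T)e=\Delta\theta\cdot\mathbf1+o(|\Delta\theta|)$ in $L^2(\mu)$. The second then yields
$$\nu_*'(\theta)=\langle\mathbf1,(I+T)^{-1}\mathbf1\rangle\ge0.$$
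Being monotone and everywhere differentiable, $\nu_*$ is absolutely continuous on $[\theta_1,\theta_2]$.

For distinct points, $\det(G+\mathbf1\mathbf1^{\mathsf T})=(1+q)\det G$. Both determinants vanish if two points coincide. Fredholm's expansion for the kernel $K+1$ therefore gives
$$1+\mathbb Eq(\mathcal Y_\theta)=\frac{\det(I+T+\mathbf1\otimes\mathbf1)}{\det(I+T)}=1+\nu_*'(\theta).$$

*The change of parameter.* The coefficients $u(\theta)$ of the hyperplane minimize
$$\tfrac12\Big\|\sum_iu_i\phi(x_i)\Big\|^2-N\theta\sum_iu_i\quad\text{over }[0,1]^N.$$
This problem is almost surely strictly convex, so $u(\theta)$ is continuous and piecewise affine. It is also the unique hypersphere solution for $\nu=\nu_N(\theta):=\frac1N\sum_iu_i(\theta)$.

On an interval where the signs of the slacks are constant, differentiating the boundary equations gives $Gu'=N\mathbf1$ for the free coefficients. Thus $\nu_N'(\theta)=q(B_0(\theta))\ge0$, and
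$$\int_{\nu_N(\theta_1)}^{\nu_N(\theta_2)}F(B^\nu)\,d\nu=\int_{\theta_1}^{\theta_2}F\big(B^{\nu_N(\theta)}\big)\,q(B_0(\theta))\,d\theta.$$

For each $\theta$, we have $\nu_N(\theta)\to\nu_*(\theta)$, because $w_N\to w_*$ and $\Gamma$ is null. By Theorem 7, $B^{\nu_N(\theta)}=B_0(\theta)$ with probability tending to one, and this set converges in distribution to $\mathcal Y_\theta$. For $0\le F\le1$, Fatou's lemma gives
$$\liminf_N\int_{\nu_*(\theta_1)}^{\nu_*(\theta_2)}\mathbb EF(B^\nu)\,d\nu\ge\int_{\theta_1}^{\theta_2}\mathbb E\big[F(\mathcal Y_\theta)\,q(\mathcal Y_\theta)\big]\,d\theta.$$
The same holds for $1-F$. For every $N$, the two integrals on the left add up to $\nu_*(\theta_2)-\nu_*(\theta_1)$. By the first part, so do the two on the right. Hence the limit exists and equality holds. A general bounded $F$ is an affine function of one with values in $[0,1]$. ∎

**Proof of Corollary 9**

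By Theorem 7, $B_{\epsilon_N}$ converges to the union of $\mathcal Y$ and an independent Poisson process with intensity $2t\mu$, and its mean size converges. The Poisson process avoids $\Gamma_J$ with probability $e^{-2t\mu(\Gamma_J)}$. By (4), $\mathcal Y$ avoids $\Gamma_J$ with probability $\det(I+T_{J^c})/\det(I+T)$.

Since $\|\phi\|\le1$, deleting the points in $\Gamma_J$ cannot decrease a Gram determinant. Fredholm's expansion then gives $\det(I+T)\le e^{\mu(\Gamma_J)}\det(I+T_{J^c})$, which proves the lower bound. The upper bound holds because the ratio of determinants is a probability.

If $N\epsilon_N\to\infty$, monotonicity in $\epsilon$ bounds the limit superior of the probability of missing cluster $j$ by $e^{-2t\mu(\Gamma_{\{j\}})}$ for every $t$. So this probability tends to zero. Otherwise $N\epsilon_N/C$ has a finite limit along some subsequence, and the lower bound applies along it. ∎
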